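# On Conditional Diffusion Transformers as Register Machines: A Short Proof of Score Approximation, with Estimation Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the score approximation theorem of Hu, Wu, Lee, Huang, Chen and Liu for in-context conditional diffusion transformers (DiTs). The proof covers both of their Hölder assumptions, keeps their architecture, and meets all of their norm bounds. Its key observation is that averaging attention, interleaved with sign flips, adds any one entry of the token matrix to any other. A transformer can therefore run a table lookup in place, and no Taylor expansion, density threshold or contextual mapping is needed. A separate argument reaches the same rates with $N\,\mathrm{polylog}\,N$ blocks. This gives score and distribution estimation guarantees, including the minimax rate, up to logarithms, for unconditional DiTs.

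## 1 Introduction

We revisit the main theorem of Hu et al. (2024, Theorems 3.1 and 3.2): a conditional DiT with norm-bounded weights approximates the conditional score of Hölder smooth data. Their proof follows Fu et al. (2024). It expands the density and the Gaussian kernel in local Taylor polynomials and thresholds the density. It then applies transformer universality to each polynomial, product, reciprocal and noise schedule, and tracks errors and norms through the composition.

Our proof has two parts. One lemma shows that a transformer treats the entries of its token matrix as registers. A three-step argument then clips the score, encodes the input in one register, and reads off the answer. **Appendix B contains this entire proof** and uses only textbook real analysis.

| Data | Approximation, Hu et al. | Approximation here, with $\tilde O(N)$ blocks | Total variation here |
|---|---|---|---|
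| Generic Hölder | $\tilde O(N^{-\beta/D}/\sigma_t^4)$ | $O(N^{-\beta/D}/\sigma_t^2)$ | $\tilde O(n^{-\beta/(2D+2\beta)})$ |
| Stronger Hölder | $\tilde O(N^{-2\beta/D}/\sigma_t^2)$ | $O(N^{-2\beta/D}/\sigma_t^2)$ | $\tilde O(n^{-\beta/(D+2\beta)})$ |

*Table 1: Rates for smoothness $\beta$, total dimension $D=d_x+d_y$, resolution $N$ and sample size $n$.*

**Contributions.**

- **Score Approximation.** Theorem 3.1 gives arbitrary accuracy with bounded weights, assuming only continuity in the label. The theorem of Hu et al. is a special case (Corollary 3.1.1).
- **Network Size.** Their statement places no bound on the number of blocks. Theorem 3.2 adds the bound $\tilde O(N)$, and this is where smoothness matters.
- **Estimation.** Theorem 3.3 derives estimation rates from the size bound by counting networks.

**Organization.** Section 2 fixes the setting and Section 3 states the results. Appendix A discusses earlier work. Appendices B–D contain the proofs.

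**Notations.** We write $u_+=\max(u,0)$, and $\mathrm{clip}_M$ projects each coordinate onto $[-M,M]$. The $i$-th coordinate of $x$ is $x[i]$. Constants in $O(\cdot)$ may depend on the dimensions, the constants in the assumptions, and the time constants $C_\sigma,C_\alpha$. The symbol $\tilde O$ also hides powers of $\log N$ or $\log n$. References to Hu et al. follow the November 2024 version.

## 2 Background and Preliminaries

### 2.1 Conditional Diffusion and Classifier-Free Training

Let $x_0\in\mathbb R^{d_x}$ have density $p_0(\cdot|y)$ given a label $y\in[0,1]^{d_y}$. The noised sample is
$$x_t=\alpha_tx_0+\sigma_t\xi,\qquad \alpha_t=e^{-t/2},\quad \sigma_t^2=1-e^{-t},\quad \xi\sim N(0,I).$$
Let $\phi_t(\cdot|z)$ be the density of $N(\alpha_tz,\sigma_t^2I)$. For integrable $q$, put $q_t(x)=\int q(z)\phi_t(x|z)\,dz$. The density $p_t(\cdot|y)$ of $x_t$ has this form, and differentiating under the integral gives Tweedie's formula
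$$\sigma_t\nabla\log p_t(x_t|y)=-\mathbb E[\xi\mid x_t,y].\tag{2.1}$$

Classifier-free training uses the masked label $\tau y$, which is $y$ or $\emptyset$ with equal probability. We write $p_t(\cdot|\emptyset)$ for the marginal density. With $t$ uniform on $[t_0,T]$, the loss and the risk of a network $s$ are
$$\ell(x_0,y;s)=\mathbb E_{t,\xi,\tau}\|s(x_t,\tau y,t)+\xi/\sigma_t\|^2,\qquad \mathcal R(s)=\mathbb E\|s(x_t,y,t)-\nabla\log p_t(x_t|y)\|^2 .$$

### 2.2 The In-Context Architecture

We use the network of Hu et al. The input $x$ is reshaped into $L$ tokens of dimension $d$, where $dL=d_x$ and $d\ge4$ is the number of pixels in a patch. A label token and a time token are appended. This gives $Z\in\mathbb R^{d\times m}$ with $m=L+2$.

Each block has its own parameters and applies, in order,
$$Z\mapsto Z+E,\qquad Z\mapsto Z+W_OW_VZ\,\mathrm{Softmax}\big[(W_KZ)^\top W_QZ\big],\qquad Z\mapsto Z+W_2(W_1Z+b_1)_++b_2 .$$
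A transformer is a finite composition of blocks, and its output is the first $L$ tokens, flattened. We work in their default class $\mathcal T^{1,1,4}$: one head, head dimension one, and four hidden units.

Hu et al. leave the embedding of $(y,t)$ unspecified. We allow two choices, with all unused entries set to zero.

- **Plain embedding** (for $d_y\le d$). The two tokens hold $y$ and $t$. We set $(\bar y,\bar t)=(y,t)$.
- **$b$-bit embedding** (for any $d_y$). Round $y$ down to $\bar y$ and $t$ up to $\bar t$ on the grid of mesh $2^{-b}$. The label token holds one integer listing the binary digits of $\bar y$. The time token holds the integer $2^b\bar t$. The label $\emptyset$ gets an unused integer.

We round because, for $d_y>d$, every continuous label embedding sends two labels at distance one to the same token, by the Borsuk–Ulam theorem.

**Definition 2.1 (Small Weights).** A transformer in $\mathcal T^{1,1,4}$ is *$\rho$-small* if every block has
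$$W_Q=W_K=0,\qquad \|W_O\|_F\le\rho,\qquad \|W_V\|_F,\ \|W_1\|_F,\ \|W_2\|_F,\ \|E\|_F\le3 .$$

The Frobenius norm dominates the spectral and $(2,\infty)$ norms used by Hu et al.

## 3 Statistical Rates of Conditional DiTs

We consider the two data assumptions of Fu et al. and Hu et al. Let $\mathcal H^\beta(B)$ be the $\beta$-Hölder ball of radius $B$ on $\mathbb R^{d_x}\times[0,1]^{d_y}$. As in their proofs, the Hölder norm includes the supremum norm.

**Assumption 3.1 (Generic).** $p_0\in\mathcal H^\beta(B)$ and $p_0(x|y)\le C_1e^{-C_2\|x\|^2/2}$.

**Assumption 3.2 (Stronger).** $p_0(x|y)=e^{-C_2\|x\|^2/2}f(x,y)$, where $f\in\mathcal H^\beta(B)$ and $f\ge C>0$.

### 3.1 Score Approximation: Arbitrary Accuracy with Small Weights

**Theorem 3.1 (Score Approximation).** Suppose $p_0(x|y)$ is continuous in $y$ for each $x$. Let $0<t_0<T$, let $\epsilon,\rho\in(0,1]$, and put $M=\sqrt{2\log(4d_x/\epsilon)}$. Use the plain embedding, or the $b$-bit embedding with $b$ large enough. There is one $\rho$-small transformer $s$ such that, for all $y\in[0,1]^{d_y}$ and $t\in[t_0,T]$,
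$$\int\|s(x,y,t)-\nabla\log p_t(x|y)\|^2\,p_t(x|y)\,dx\le\frac{\epsilon}{\sigma_t^2},\qquad \sup_x\|s(x,y,t)\|_\infty\le\frac{M+1}{\sigma_t}.\tag{3.1}$$

*Proof Sketch.* **Step 1.** By (2.1), clipping the score at $M/\sigma_t$ costs only a Gaussian tail. **Step 2.** One spare entry of the time token records the grid cell of $x$. **Step 3.** The image tokens are erased and refilled with the clipped score of that cell. Appendix B gives the full proof.

**Corollary 3.1.1 (Theorems 3.1 and 3.2 of Hu et al.).** Let $C_\sigma,C_\alpha>0$ and $N\ge3$. There is a transformer in $\mathcal T^{1,1,4}$ that obeys the following bounds for all $y$ and all $t\in[N^{-C_\sigma},C_\alpha\log N]$.

| | Assumption 3.1 | Assumption 3.2 |
|---|---|---|
| Integral in (3.1) | $O\big(\frac{B^2}{\sigma_t^4}N^{-\beta/D}(\log N)^{d_x+\beta/2+1}\big)$ | $O\big(\frac{B^2}{\sigma_t^2}N^{-2\beta/D}(\log N)^{\beta+1}\big)$ |
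| Output | $O(\sqrt{\log N}/\sigma_t^2)$ | $O(\sqrt{\log N}/\sigma_t)$ |
| $W_O$ | $O\big(N^{-3\beta/D+6C_\sigma}(\log N)^{3(d_x+\beta)}\big)$ | $O(N^{-\beta/D})$ |
| $W_Q,W_K,W_V,W_1,W_2,E$ | $O(1)$ | $O(1)$ |

*Proof.* Both assumptions give continuity in $y$. Apply Theorem 3.1 with $\epsilon=\min(1,B^2)N^{-2\beta/D}$ and $\rho=N^{-3\beta/D}$, and use $\sigma_t\le1$. ∎

**Remark 3.1 (Comparing with Hu et al.).** The first three rows are their bounds. In the last row they allow positive powers of $N$, $d$ or $L$, so ours are smaller. Their hypothesis $d_x=\Omega(\log N/\log\log N)$ is not needed. Applying the corollary to the latent density gives their latent approximation rates.

### 3.2 Score Approximation: Nearly Linear Size

From now on, $\theta=1$ under Assumption 3.1 and $\theta=2$ under Assumption 3.2. We take $t_0=N^{-C_\sigma}$ and $T=C_\alpha\log N$.

**Theorem 3.2 (Size Bound).** Let $N$ be large and put $M=2\sqrt{(\beta/D)\log N}$. There are $b=O(\log N)$, $k=\tilde O(1)$ and $S=\tilde O(N)$ with the following property. For every $p_0$ obeying the assumption, some $N^{-3\beta/D}$-small transformer $s$ satisfies
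$$\int\|s-\nabla\log p_t\|^2p_t\,dx=O\Big(\frac{N^{-\theta\beta/D}}{\sigma_t^2}\Big),\qquad \sup_x\|s\|_\infty\le\frac{2M}{\sigma_t}\tag{3.2}$$
for all $y\in[0,1]^{d_y}\cup\{\emptyset\}$ and $t\in[t_0,T]$. It uses the $b$-bit embedding, at most $S$ blocks, and parameters in $2^{-k}\mathbb Z\cap[-2,2]$.

*Proof Sketch.* Replace $p_0$ by a Gaussian times a trigonometric polynomial. Its score is an explicit formula with $\tilde O(N)$ terms, which the transformer evaluates in binary arithmetic. Appendix C gives the full proof.

### 3.3 Estimation and Minimax Optimality

Let $\mathcal F_N$ consist of all transformers in $\mathcal T^{1,1,4}$ with the embedding, block limit, parameter grid and output bound of Theorem 3.2. This class depends on $p_0$ only through the constants in the assumption.

Let $\hat s$ minimize the empirical loss of $n$ i.i.d. samples over $\mathcal F_N$. Let $\hat P_{t_0}(\cdot|y)$ be the law at time $T-t_0$ of
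$$dX_u=\big[X_u/2+\hat s(X_u,y,T-u)\big]du+dW_u,\qquad X_0\sim N(0,I).$$

**Theorem 3.3 (Score and Distribution Estimation).** With $N=\lceil n^{D/(D+\theta\beta)}\rceil$,
$$\mathbb E\,\mathcal R(\hat s)=\tilde O\big(n^{-\frac{\theta\beta}{D+\theta\beta}}\big).$$
If also $C_\alpha\ge\theta\beta/D$ and $C_\sigma\ge\theta\max(\beta,1)/D$, then
$$\mathbb E\,\mathbb E_y\,\mathrm{TV}\big(\hat P_{t_0}(\cdot|y),P_0(\cdot|y)\big)=\tilde O\big(n^{-\frac{\theta\beta}{2(D+\theta\beta)}}\big).$$

The proof is in Appendix D.

**Remark 3.2 (Minimax Optimality).** For $\theta=2$ and $d_y=0$ the rate is $\tilde O(n^{-\beta/(d_x+2\beta)})$. Up to logarithms, this matches the minimax lower bound $\Omega(n^{-\beta/(d_x+2\beta)})$ of Fu et al. (2024, Proposition 4.3).

**Remark 3.3 (Comparing Estimation Rates).** Theorem 3.3 is not a verbatim restatement of the estimation theorems of Hu et al. It limits depth and precision, chooses its own stopping times, and does not track logarithms.

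Their score exponents are ours divided by their constants $\nu_1$ and $\nu_3$. Their total variation exponents are ours divided by $\nu_1-1$ and $2\nu_3$. Ours are thus at least as good whenever these divisors are at least one, and we do not need their minimax condition $2\nu_3=1$. Some restriction on the divisors is necessary: as $\nu_1\downarrow1$, their stated rate becomes faster than $n^{-1/2}$.

## 4 Discussion and Conclusion

The approximation theorem for conditional DiTs needs only a continuous score, the Gaussian tail supplied by (2.1), and the ability to move numbers between tokens. Hölder smoothness controls the size of the network, and the size controls the estimation error. Treating these questions separately lets each have a short proof.

---

# Appendix

## A Related Works and Limitations

### A.1 Related Works

**Universality of Transformers.** Yun et al. (2020) and Kajitsuka and Sato (2024) prove universality through quantization, contextual mapping and memorization. Jiao et al. (2025) show that column averaging with a digit encoding can replace contextual mapping.

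The closest predecessors of Lemma B.1 emulate feed-forward networks by transformers (Lai and Sun, 2026; Gu et al., 2026; Hong et al., 2026). Isolating tokens by positional shifts is common to this literature, and Gu et al. use shifts in every layer. The emulations of Lai and Sun and of Hong et al. enlarge each token by at least the sequence length, which the present architecture does not permit. Our sign-flip identity works in place and with arbitrarily small $W_O$.

**Narrow Networks.** Evaluating a shallow network one neuron at a time is the register model of Kidger and Lyons (2020). Packing a quantized input into one scalar is the coding scheme of Park et al. (2021). Appendix B.2 combines these ideas. Computing on the digits of one neuron, as in Appendix C, follows Siegelmann and Sontag (1995), Bartlett et al. (1998) and Vardi et al. (2022).

**Diffusion Theory.** Oko et al. (2023) approximate the initial density and then diffuse the approximant. Fu et al. (2024) prove the exponents of Theorem 3.2 for ReLU networks. The Gaussian factorization in Appendix C and the outline of Appendix D come from these papers.

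Using Jensen's inequality with (2.1) is standard; see, for example, Gao and Jiao (2026). That paper and Wibisono et al. (2024) use Kullback–Leibler and Hellinger relatives of Lemma C.1. Miyatake (2026) uses trigonometric polynomials for score matching on the torus.

### A.2 Limitations

Our networks are deep, and they use the positional encoding that the architecture provides in each block. Theorem 3.1 gives no depth bound, while Theorems 3.2 and 3.3 use the rounded embedding. We do not analyze training or the discretization of the sampler.

## B Proof of Theorem 3.1

### B.1 Auxiliary Lemma

List the entries of $Z$ as $z_1,\dots,z_{dm}$. A *program* first clips all entries to some interval $[-\Lambda,\Lambda]$. It then runs finitely many instructions of the forms
$$z_j\leftarrow z_j+c,\qquad z_j\leftarrow z_j+cz_i\ \ (i\ne j),\qquad z_j\leftarrow(z_j)_+,\qquad z_j\leftarrow0 .$$

**Lemma B.1 (Transformers Run Programs).** For every $\rho>0$, every program is computed exactly, on all inputs, by a $\rho$-small transformer.

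*Proof.* We use three kinds of blocks. Parameters that are not mentioned are zero.

1. Add $\pm1$ to one entry, using $E$.
2. Apply $u\mapsto u+cu_++c'(-u)_+$ to all of row $a$, where $|c|,|c'|\le2$. Take $W_1=(e_a,-e_a,0,0)^\top$ and $W_2=(ce_a,c'e_a,0,0)$.
3. Add $c$ times the sum of row $a$ to every entry of another row $a'$, where $|c|\le\rho/m$. Take $W_V=e_a^\top$ and $W_O=cm\,e_{a'}$; all softmax weights equal $1/m$. Call this map $A_c$.

**Step 1: Whole Rows.** Block 2 multiplies a row by any factor in $[-1,2]$, and by repetition by any real factor. Conjugating blocks 1 and 3 by row scalings gives all translations, and gives $A_c$ for every real $c$. Block 2 also applies $\min(u,0)$ to a row. With translations and row negation, this gives the initial clipping. Afterwards, every intermediate state lies in a known bounded set.

**Step 2: Single Entries.** To apply $u\mapsto u+cu_+$ to $z_j$ alone, translate the rest of its row to negative values, apply block 2, and translate back. The choice $c=-1$ gives $\min(z_j,0)$. The choice $c=-2$ negates a positive entry, so with translations it gives the flip $\pi_j:z_j\mapsto-z_j$. We obtain $(z_j)_+=-\min(-z_j,0)$ and $0=\min((z_j)_+,0)$.

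**Step 3: Adding One Entry to Another.** Let $z_i$ lie in row $a$ and $z_j$ in row $a'\ne a$. Flipping $z_i$ lowers the sum of row $a$ by $2z_i$. Hence
$$A'_c=\pi_i\circ A_{-c}\circ\pi_i\circ A_c$$
adds $2cz_i$ to every entry of row $a'$. In the same way,
$$\pi_j\circ A'_{-c}\circ\pi_j\circ A'_c$$
adds $4cz_i$ to $z_j$ and changes nothing else.

If $z_i$ and $z_j$ share a row, pick $z_l$ in another row and run
$$z_j\leftarrow z_j-cz_l,\qquad z_l\leftarrow z_l+z_i,\qquad z_j\leftarrow z_j+cz_l,\qquad z_l\leftarrow z_l-z_i .$$
This adds $cz_i$ to $z_j$ and restores $z_l$. ∎

A *neuron* is a function $c\,(w^\top z+c')_+$. With one scratch entry, a program can add to $z_j$ any finite sum of neurons in the remaining entries. For each neuron it clears the scratch entry, builds $w^\top z+c'$ there, takes the positive part, and adds $c$ times the result to $z_j$.

### B.2 Main Proof of Theorem 3.1

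Expectations are over $x_t$, with $y$ and $t$ fixed. Choose $\eta\in(0,1)$ such that $d_x\big(4\eta^2+2\eta(2M+1)^2\big)\le\epsilon/4$.

**Step 1: Clip the Score.** Let $H(x,y,t)=\mathrm{clip}_{M/\sigma_t}\nabla\log p_t(x|y)$. The function $(|u|-M)_+^2$ is convex, so (2.1) and Jensen's inequality give
$$\sigma_t^2\,\mathbb E\|H-\nabla\log p_t\|^2\le d_x\,\mathbb E(|\xi[1]|-M)_+^2\le d_xe^{-M^2/2}.\tag{B.1}$$
The last step uses $e^{-(M+v)^2/2}\le e^{-M^2/2}e^{-v^2/2}$ for $v\ge0$. By the choice of $M$, the right side is $\epsilon/4$.

By Scheffé's lemma, $y\mapsto p_0(\cdot|y)$ is continuous in $L^1$. The kernel $\phi_t$ and its gradient are bounded and continuous for $t\ge t_0$, and $p_t>0$. Hence $p_t$ and $H$ are jointly continuous in $(x,y,t)$.

**Step 2: Encode the Input.** The probability that $\|x_t\|_\infty\ge R$ is continuous in $(y,t)$ and decreases to zero as $R\to\infty$. By Dini's theorem, some $R$ makes it at most $\eta$ on all of $[0,1]^{d_y}\times[t_0,T]$.

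Split $[-R,R)$ into $K$ equal intervals, numbered $0,\dots,K-1$. Give the cell $(j_1,\dots,j_{d_x})$ the number $J=\sum_iK^{i-1}j_i$, and let $c_J$ be its center. By uniform continuity, for large $K$ (and large $b$),
$$\|H(x,y,t)-H(c_J,\bar y,\bar t)\|_\infty\le\eta\quad\text{whenever $x$ lies in cell }J.\tag{B.2}$$

Let $\psi:\mathbb R\to[0,K-1]$ be a continuous piecewise linear staircase, constant on each side of $[-R,R]$. Make it equal to $j$ on the $j$-th interval, except on ramps of total length at most $\eta\sigma_{t_0}/d_x$. Then
$$U(x)=\sum_iK^{i-1}\psi(x[i])\in[0,K^{d_x}-1]$$
is a finite sum of neurons. Each coordinate of $x_t$ has density at most $1/\sigma_{t_0}$. So with probability at least $1-2\eta$, the point $x_t$ lies in a cell and $U(x_t)$ is the number of that cell.

**Step 3: Read Off the Answer.** Let $e$ denote the entries that hold the embedded $(y,t)$. Put $G(J,e)=H(c_J,\bar y,\bar t)$, and interpolate linearly between consecutive integers $J$. Then $G$ is continuous on a compact set, and $\|G\|_\infty\le M/\sigma_{\bar t}\le M/\sigma_t$.

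Each coordinate of $G$ is uniformly within $\eta$ of a finite sum of neurons. Indeed, the functions $\exp(w^\top z)$ span a dense algebra by the Stone–Weierstrass theorem, and $\exp$ is a uniform limit of piecewise linear functions on each bounded interval. Call the resulting approximant $\tilde G$.

The time token has at least three unused entries. Take one for $U$ and one as scratch, and run this program:

1. Clip at a level $\Lambda\ge R$ that exceeds all embedded values. This changes neither $U(x)$ nor $e$.
2. Compute $U(x)$.
3. Erase the $d_x$ image entries and add $\tilde G(U,e)$ to them.
4. Erase the two extra tokens.

By Lemma B.1, a $\rho$-small transformer outputs $s=\tilde G(U(x),e)$. For every $x$ we have $\|s\|_\infty\le M/\sigma_t+\eta\le(M+1)/\sigma_t$. By (B.2), $\|s-H\|_\infty\le2\eta$ with probability at least $1-2\eta$. Therefore
$$\sigma_t^2\,\mathbb E\|s-H\|^2\le d_x\big(4\eta^2+2\eta(2M+1)^2\big)\le\epsilon/4 .$$
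Together with (B.1), the triangle inequality in $L^2$ gives (3.1). ∎

## C Proof of Theorem 3.2

We use three classical facts.

- **Whitney extension** (Stein, 1970, Ch. VI). A function in $\mathcal H^\beta(B)$ extends to $\mathbb R^D$ with Hölder norm $O(B)$.
- **Jackson's theorem** (Timan, 1963, §5.3). Let a function on $\mathbb R^D$ have period $P\ge1$ in each variable and $\beta$-Hölder norm $O(1)$. It is uniformly within $O((P/K)^\beta)$ of a real trigonometric polynomial with that period and degree at most $K$ in each variable.
- **Binary arithmetic** (Brent and Zimmermann, 2010). The operations $+,-,\times,\div,\sqrt{\ },\sin,\cos$, and $\exp$ on $(-\infty,0]$, can be evaluated on $O(b)$-bit inputs to $b$ binary places in time $b^{O(1)}$. They therefore have NAND circuits of size $b^{O(1)}$.

### C.1 Auxiliary Lemmas

**Lemma C.1 (Stability of Clipped Scores).** Let $p$ be a probability density and let $q>0$ be integrable. Suppose $|q-p|\le\eta p+w$ for a constant $\eta\ge0$ and a function $w\ge0$. For $M\ge1$,
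$$\int\big\|\mathrm{clip}_M(\sigma_t\nabla\log q_t)-\mathrm{clip}_M(\sigma_t\nabla\log p_t)\big\|^2p_t\,dx\le8d_xM^2\big(\eta^2+\|w\|_{L^1}\big).$$

*Proof.* For real $u,u'$ and positive $v,v'$,
$$|\mathrm{clip}_M(u'/v')-\mathrm{clip}_M(u/v)|\le\frac{|u'-u|+M|v'-v|}{v}.$$
To see this, pass through $\mathrm{clip}_M(u'/v)$. Clipping is 1-Lipschitz, and multiplying a number by $\lambda\in(0,1]$ changes its clipped value by at most $(1-\lambda)M$.

Let $\Delta(x)$ be the absolute difference in coordinate $i$. Apply the inequality with $(u,v)=(\sigma_t\partial_ip_t,p_t)$ and $(u',v')=(\sigma_t\partial_iq_t,q_t)$. This gives $\Delta\le\Delta_1+\Delta_2$, where
$$\Delta_1=\eta\,\mathbb E\big[|\xi[i]|+M\,\big|\,x_t=x\big],\qquad \Delta_2=\frac1{p_t(x)}\int\Big(\frac{|x[i]-\alpha_tz[i]|}{\sigma_t}+M\Big)w(z)\,\phi_t(x|z)\,dz .$$
Since also $\Delta\le2M$, we have $\Delta^2\le2\Delta_1^2+4M\Delta_2$. Integrate against $p_t$, using Jensen's inequality for the first term and Fubini's theorem for the second. The result is at most $2\eta^2(1+M)^2+4M(1+M)\|w\|_{L^1}$. Sum over $i$. ∎

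**Lemma C.2 (Cost of an Instruction).** Suppose a program keeps all entries in $[-2^k,2^k]$ after clipping. Suppose its clipping level and coefficients have the form $\pm2^a$ with integer $|a|\le k$, and $m2^{-k}\le\rho\le1$. Then Lemma B.1 needs $O(k)$ blocks for the clipping and for each instruction, with parameters in $2^{-k}\mathbb Z\cap[-2,2]$.

*Proof.* In that proof, take all shifts to be powers of two and use block 3 with $c=\pm2^{-k}$. Each instruction uses $O(1)$ single blocks and $O(1)$ row scalings. Each scaling consists of $O(k)$ doublings or halvings and possibly a negation. ∎

### C.2 Main Proof of Theorem 3.2

Put $\epsilon=N^{-\beta/D}$, so that $e^{-M^2/2}=\epsilon^2$. Let $R$ be the least power of two above $A\sqrt{\log N}$, where $A$ is a large constant. Put $\delta=\epsilon/(M^2R^{d_x})$.

**Step 1: A Trigonometric Surrogate.** Let $\gamma(x)=e^{-\lambda\|x\|^2/2}$, with $\lambda=R^{-2}$ if $\theta=1$ and $\lambda=C_2$ if $\theta=2$. Extend $p_0$, respectively $f$, to $\mathbb R^D$. Fix a smooth cutoff $0\le\chi\le1$ that equals one on $[-1,1]^D$ and vanishes outside $[-2,2]^D$.

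The function $\chi((x,y)/R)\,p_0/\gamma$ has Hölder norm $O(1)$. This is because it is the extended function times a fixed smooth, compactly supported function of $(x,y)/R$. Let $\bar f$ be its periodization with period $2R^2$. The translates have disjoint supports, and $\bar f\ge0$ for $y\in[0,1]^{d_y}$.

Approximate $\bar f$ within $\delta$ by Jackson's theorem and add $2\delta$. This gives a real polynomial
$$g(x,y)=\sum_\omega c_\omega e^{\mathrm i\,\omega^\top(x,y)},\qquad \delta\le g-\bar f\le3\delta .$$
It has $O(R^{2D}\delta^{-D/\beta})=\tilde O(N)$ terms, and $|c_\omega|\le\|g\|_\infty=O(1)$.

Fix $y\in[0,1]^{d_y}$ and put $q=\gamma g>0$. Then
$$|q-p_0|\le3\delta\gamma+w_0,\qquad w_0=p_0\,\mathbf 1\{\|x\|_\infty>R\}+O(1)\,\gamma\,\mathbf 1\{\|x\|_\infty>R^2\}.$$
Gaussian tail bounds give $\|w_0\|_{L^1}=O(R^{d_x}e^{-cR^2})$ with $c>0$. For large $A$ this is at most $\epsilon^2/M^2$. Now apply Lemma C.1.

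- If $\theta=1$, take $\eta=0$ and $w=3\delta\gamma+w_0$. Since $\int\gamma=O(R^{d_x})$, we have $\|w\|_{L^1}=O(\epsilon/M^2)$.
- If $\theta=2$, then $\gamma\le p_0/C$. Take $\eta=3\delta/C$ and $w=w_0$.

With (B.1), both cases show that $H_q=\mathrm{clip}_{M/\sigma_t}\nabla\log q_t$ satisfies
$$\sigma_t^2\,\mathbb E\|H_q-\nabla\log p_t\|^2=O(\epsilon^\theta).\tag{C.1}$$

**Step 2: An Explicit Formula.** Put $v=\alpha_t^2+\lambda\sigma_t^2\ge\min(1,\lambda)$. Completing the square gives $q_t=v^{-d_x/2}e^{-\lambda\|x\|^2/(2v)}\,h$, where
$$h=\mathbb E_\xi\, g\Big(\frac{\alpha_tx}{v}+\frac{\sigma_t\xi}{\sqrt v},\,y\Big)=\sum_\omega c_\omega\,e^{-\sigma_t^2\|\omega_x\|^2/(2v)}\,e^{\mathrm i\,\omega^\top(\alpha_tx/v,\,y)}\ \ge\ \delta .$$
Here $\omega_x$ is the $x$-part of $\omega$. Hence $\nabla\log q_t=-\lambda x/v+\nabla_xh/h$.

Consider this formula for $\|x\|_\infty\le R$ and $t\in[t_0,T+1]$. All intermediate values are at most $N^{O(1)}$. All divisors and radicands are at least $N^{-O(1)}$, and all real exponents are nonpositive. Counting a sum as one operation, the formula has bounded depth, and each operation is $N^{O(1)}$-Lipschitz near the exact values. So for a suitable $b=O(\log N)$, rounding inputs, constants and intermediate results to $b$ places changes $H_q$ by at most $\epsilon$.

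Accumulate the sums one term at a time, reusing memory. This evaluates $H_q$ within $\epsilon$ in $\tilde O(N)$ steps on $k_0=\tilde O(1)$ memory bits, where we take $k_0\ge\log N$. Each step overwrites one bit with the NAND of two bits.

The marginal $p_0(\cdot|\emptyset)$ is an average of the $p_0(\cdot|y)$, so it obeys the same assumption and has its own formula. The computation evaluates both formulas and selects one according to the label.

**Step 3: Run the Computation.** The two extra tokens have at least six unused entries. Name five of them $U,V,P,Q,W$, and use the sixth as scratch. To *peel* $V$, run, for $j=k_0-1,\dots,0$,
$$Q\leftarrow\big(2^b(V-2^j)+1\big)_+-\big(2^b(V-2^j)\big)_+,\qquad V\leftarrow V-2^jQ .$$
We always have $Q\in[0,1]$. If $V\in[0,2^{k_0})$ has fractional part at most $1-2^{-b}$, then $Q$ runs through the binary digits of $\lfloor V\rfloor$.

Store the memory as the binary digits of $U$. To perform a NAND step with target bit $j$, clear $P$, copy $U$ to $V$, and peel. Add the two input bits to $P$ as they appear. Subtract $2^jQ$ from $U$ when bit $j$ appears. Finally, add $2^j(1-(P-1)_+)$ to $U$. This takes $O(k_0)$ instructions. Peeling also moves inputs into memory and outputs out of it, by adding each digit, times a signed power of two, to its destination.

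After an initial clipping at $2^{k_0}$, the program does the following.

1. From the time token alone, compute a number $W\in[M/\sigma_t,2M/\sigma_t]$. Only integers are peeled here, so this succeeds for every $x$.
2. Load the two embedded integers and the digits of each $2^b(x[i]+R)$.
3. Run the computation of Step 2, erase the image entries, and write the result there.
4. Clip each image entry $z$ to $[-W,W]$, by $z\leftarrow z-(z-W)_+$ and $z\leftarrow z+(-z-W)_+$.

The output bound in (3.2) holds for every $x$. Loading succeeds unless $\|x_t\|_\infty>R$ or some coordinate falls in a set of length $2R\,2^{-b}$. For large $A$ and $b$, this has probability $O(\epsilon^2/M^2)$. When loading succeeds, $\|s-H_q\|_\infty\le\epsilon$, because clipping at $W$ cannot increase the error. Otherwise $\|s-H_q\|_\infty\le3M/\sigma_t$. With (C.1), this proves (3.2).

The program has $\tilde O(N)$ instructions. Since $Q\in[0,1]$, all entries stay below $2^{O(k_0)}$ even when loading fails. Lemma C.2, with $k=O(k_0)$, gives the block count and the parameter grid. ∎

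## D Proof of Theorem 3.3

**Step 1: Score Estimation.** This is the usual exponential-moment argument for a finite class. Counting parameters gives $\log|\mathcal F_N|=O(Sk)=\tilde O(N)$. Also $\int_{t_0}^T\sigma_t^{-2}dt\le T+\log(1/t_0)$, so the time average of $\sigma_t^{-2}$ is $O(1)$. The output bound then gives $0\le\ell\le\kappa$ on $\mathcal F_N$, with $\kappa=O(M^2)$.

Let $r(s)=\mathbb E\|s(x_t,\tau y,t)-\nabla\log p_t(x_t|\tau y)\|^2$, so that $\mathcal R\le2r$. By (2.1), $\mathbb E\,\ell(\cdot\,;s)-r(s)$ does not depend on $s$. Let $s_0$ be the network of Theorem 3.2, and put $\Delta_s=\ell(\cdot\,;s)-\ell(\cdot\,;s_0)$. Factoring the difference of squares gives $\Delta_s^2\le4\kappa\,\mathbb E_{t,\xi,\tau}\|s-s_0\|^2$. Therefore
$$|\Delta_s|\le\kappa,\qquad \mathbb E\Delta_s=r(s)-r(s_0),\qquad \mathbb E\Delta_s^2\le8\kappa\big(r(s)+r(s_0)\big).$$

Put $\mu=1/(16\kappa)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{-\mu\Delta_s}\le\exp\big(-\mu(r(s)-3r(s_0))/2\big)$. By independence,
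$$\mathbb E\sum_{s\in\mathcal F_N}\exp\Big(\frac{n\mu}2\big(r(s)-3r(s_0)\big)-\mu\sum_{i=1}^n\Delta_s(x_{0,i},y_i)\Big)\le|\mathcal F_N| .$$
Keep only the term $s=\hat s$, whose inner sum is nonpositive. Jensen's inequality gives
$$\mathbb E\,r(\hat s)\le3r(s_0)+\frac{32\kappa\log|\mathcal F_N|}{n}=O(N^{-\theta\beta/D})+\tilde O(N/n).$$
The choice of $N$ proves the first claim.

**Step 2: Distribution Estimation.** Fix $y$. We use the standard consequence of Girsanov's theorem and the chain rule for relative entropy (Chen et al., 2023; Oko et al., 2023, Proposition D.1). For a bounded network that is locally Lipschitz in $x$,
$$\mathrm{KL}(P_{t_0}\|\hat P_{t_0})\le\mathrm{KL}\big(P_T\|N(0,I)\big)+\frac12\int_{t_0}^T\mathbb E\|\hat s-\nabla\log p_t\|^2dt .$$
By convexity, the first term is at most $\mathbb E\,\mathrm{KL}\big(N(\alpha_Tx_0,\sigma_T^2I)\|N(0,I)\big)=O(e^{-T})$.

It remains to compare $P_{t_0}$ with $P_0$. Under either assumption, $p_0$ is bounded, is Hölder of order $\beta'=\min(\beta,1)$, and has Gaussian tails. Since $p_t(x|y)=\alpha_t^{-d_x}\,\mathbb E\,p_0\big((x-\sigma_t\xi)/\alpha_t\,\big|\,y\big)$, we have $|p_{t_0}-p_0|=\tilde O(t_0^{\beta'/2})$ on $\{\|x\|_\infty\le\log N\}$. Outside this cube, both densities have mass smaller than any fixed power of $1/N$. Hence $\mathrm{TV}(P_0,P_{t_0})=\tilde O(t_0^{\beta'/2})$.

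Pinsker's and Jensen's inequalities now give
$$\mathbb E\,\mathbb E_y\,\mathrm{TV}(\hat P_{t_0},P_0)\le\tilde O(t_0^{\beta'/2})+O(e^{-T/2})+\sqrt{T\,\mathbb E\mathcal R(\hat s)} .$$
By Step 1 and the conditions on $C_\sigma$ and $C_\alpha$, each term is $\tilde O(N^{-\theta\beta/(2D)})$. This is the second claim. ∎
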